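# Exact Sparse Recovery by Approximate Message Passing up to the Donoho–Tanner Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing (AMP) was introduced as a thresholding algorithm that recovers a sparse vector from as few noiseless random measurements as $\ell_1$ minimization. Existing analyses follow it for finitely many iterations on each instance, and do not show that its iterates converge to the signal. In this work we prove that they do. For Gaussian designs, at every point of the Donoho–Tanner recovery region, we give an explicit interval of threshold parameters for which undamped AMP converges to the signal with high probability, at fixed dimension. The convergence is linear, with the rate predicted by state evolution, although the support is never identified. Finally, we show that early stopping makes AMP stable under arbitrary noise, including noise that depends on the design.

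## 1 Introduction

Sparse linear regression asks for a vector $\beta^\star\in\mathbb R^p$ with about $\varepsilon p$ non-zero entries, given $n\approx\delta p$ observations
$$y=X\beta^\star+w .$$
For a Gaussian design $X$ and $w=0$, $\ell_1$ minimization succeeds when $\delta>\delta_{\rm DT}(\varepsilon)$ and fails when $\delta<\delta_{\rm DT}(\varepsilon)$ (Donoho, 2006; Donoho and Tanner, 2009; Amelunxen et al., 2014). With $\mathrm{ST}(x,\theta)=\operatorname{sign}(x)(|x|-\theta)_+$ and $Z\sim\mathcal N(0,1)$, the transition is
$$\delta_{\rm DT}(\varepsilon)=\min_{\alpha\ge0}\ \varepsilon(1+\alpha^2)+(1-\varepsilon)\,\mathbb E\,\mathrm{ST}(Z,\alpha)^2 .$$

Donoho et al. (2009) proposed AMP as a fast algorithm with the same transition. With the usual data-driven threshold (Montanari, 2012), it starts from $\beta^0=0$, $z^0=y$ and iterates
$$\begin{aligned}
\beta^{t+1}&=\mathrm{ST}(\beta^t+X^\top z^t,\theta_t), &\theta_t&=\alpha\|z^t\|_2/\sqrt n,\\
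z^{t+1}&=y-X\beta^{t+1}+b_{t+1}z^t, &b_{t+1}&=\|\beta^{t+1}\|_0/n .
\end{aligned}\tag{1}$$
Their claim rested on *state evolution*, a scalar recursion later established by Bayati and Montanari (2011). For suitable $\alpha$, it shows that the mean squared error vanishes if first $n\to\infty$ and then $t\to\infty$. This leaves open whether $\beta^t\to\beta^\star$ on a given large instance. The iterates could stall at a small error, or approach $\beta^\star$ and then leave it.

A local analysis at $\beta^\star$ meets three obstacles. The threshold vanishes there, so every null coordinate lies on a kink of the iteration. The iterates keep of order $n$ false positives. Finally, the *Onsager coefficient* $b_t$ is a discontinuous function of the iterate.

*Contributions.* We show that AMP achieves exact recovery in the whole region $\delta>\delta_{\rm DT}(\varepsilon)$.

- We prove in Theorem 2 that $\beta^t\to\beta^\star$ for all $\alpha$ in an explicit non-empty interval, and we determine the rate. It can be made arbitrarily close to $\sqrt{\delta_{\rm DT}(\varepsilon)/\delta}$.
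- We prove in Theorem 3 that early stopping gives an error proportional to the noise level, simultaneously for all noise vectors.
- We show that the interval is optimal for the conclusions of Theorem 2, up to its endpoints (Proposition 10). It depends on $\varepsilon$, but a bounded number of parallel runs suffices when only bounds on $\varepsilon$ are known (Corollary 11).

*General notation.* On both $\mathbb R^n$ and $\mathbb R^p$ we use $\langle x,x'\rangle=n^{-1}\sum_jx_jx'_j$ and $\|x\|=\langle x,x\rangle^{1/2}$, so that $\theta_t=\alpha\|z^t\|$. Operator norms and adjoints are the usual ones, and $\|\cdot\|_0$, $\|\cdot\|_1$ are not normalized. We write $P_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$, and $P_{\mathcal U}^\perp=I-P_{\mathcal U}$. The error is $u^t=\beta^t-\beta^\star$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Constants never depend on $n$.

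## 2 Related Work

*State evolution.* The proof of Bayati and Montanari (2011) uses the Gaussian conditioning technique of Bolthausen (2014), who also showed that successive iterates coalesce under a stability condition. We use both ideas. Bayati and Montanari (2012) proved that AMP approaches the Lasso on noisy data, and stressed that their statement needs $n\to\infty$ before $t\to\infty$. Rush and Venkataramanan (2018) reached $o(\log n/\log\log n)$ iterations. Li and Wei (2024) reached $n/\operatorname{polylog}(n)$ iterations for sparse regression. These horizons are finite for each $n$. Bayati et al. (2015) used finitely many AMP iterations to certify exact recovery by $\ell_1$ minimization, which does not give convergence of AMP itself.

*Convergence at fixed dimension.* Rangan et al. (2019) studied the convergence of damped AMP. Ma et al. (2020) proved local stability of a variant of AMP around the Lasso solution with a positive penalty. For $\mathbb Z_2$ synchronization, Celentano et al. (2023) proved local stability of AMP, and convergence at large signal strength. Celentano (2024) studied the neighborhood of a late iterate by conditioning on the earlier ones, as we do. These results do not cover the singular point $\beta^\star$ of (1). Other algorithms are known to converge linearly down to the transition, for instance projected gradient descent given $\|\beta^\star\|_1$ (Oymak et al., 2018).

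*Linearization of proximal iterations.* Once a proximal algorithm has identified the support, its linearization is a fixed recursion on that support (Liang et al., 2014). Bertrand et al. (2022) control the derivatives of the iterates by writing them as a stable autoregressive sequence with a geometrically decaying input. Appendix B uses a reduction of this kind. Since identification fails here, the input includes all coordinates whose status changes. We control them by a union bound over small sets, a device also used by Bayati and Montanari (2012).

## 3 Exact Recovery at Fixed Dimension

We state the assumptions and results in Sections 3.1 and 3.2. The proof shows that the error aligns with one direction (Section 3.3), that transverse perturbations decay faster than the error (Section 3.4), and that the iterates therefore never leave a narrow cone (Section 3.5). Section 3.6 discusses the choice of $\alpha$.

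### 3.1 Theoretical Framework

**Assumption 1** *(Gaussian design).* The entries of $X\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,1/n)$, and $n/p\to\delta\in(0,1)$.

**Assumption 2** *(Sparse signal).* The vector $\beta^\star$ is deterministic. The empirical law of its entries converges, weakly and in second moment, to the law of a variable $B$ with $\mathbb EB^2<\infty$. Moreover $\|\beta^\star\|_0/p\to\varepsilon=\mathbb P(B\ne0)\in(0,1)$.

These two assumptions hold throughout. They impose no lower bound on the non-zero entries. Define
$$\omega=\frac{\varepsilon(1+\alpha^2)+(1-\varepsilon)\mathbb E\,\mathrm{ST}(Z,\alpha)^2}{\delta},\qquad
b=\frac{\varepsilon+(1-\varepsilon)\mathbb P(|Z|>\alpha)}{\delta},\qquad \rho=\sqrt\omega .$$

**Assumption 3** *(Admissible threshold).* The parameter $\alpha>0$ satisfies $b<\omega<1$.

**Lemma 1.** *The admissible values of $\alpha$ form an open interval, which is non-empty if and only if $\delta>\delta_{\rm DT}(\varepsilon)$. Its left endpoint is the minimizer $\alpha_\star(\varepsilon)$ of $\omega$.*

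**Proof.** Gaussian integration by parts gives $\mathbb E\,\mathrm{ST}(Z,\alpha)^2=\mathbb P(|Z|>\alpha)-\alpha\mathbb E(|Z|-\alpha)_+$. Hence
$$\omega-b=\frac\alpha\delta\big(\varepsilon\alpha-(1-\varepsilon)\mathbb E(|Z|-\alpha)_+\big)=\frac\alpha2\,\frac{d\omega}{d\alpha}.$$
The function $\omega$ is strictly convex, decreases near $0$, tends to infinity, and has minimum $\delta_{\rm DT}(\varepsilon)/\delta$. ∎

*Example.* For $\varepsilon=0.1$ and $\delta=0.5$, the interval is approximately $(1.14,1.97)$.

### 3.2 Recovery Guarantees

**Theorem 2** *(Exact recovery).* *Suppose Assumption 3 holds, $w=0$, and $0<\gamma<1-\rho$. There are constants $T$ and $C$ such that w.h.p., simultaneously for all $t,t'\ge T$,*
$$\left|\frac{\|u^{t+1}\|}{\|u^t\|}-\rho\right|\le\gamma,\qquad
\left|\frac{\|\beta^{t+1}\|_0}{n}-b\right|\le\gamma,\qquad
\left\|\frac{u^t}{\|u^t\|}-\frac{u^{t'}}{\|u^{t'}\|}\right\|\le\gamma,\tag{2}$$
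*and, simultaneously for all $t\ge0$,*
$$\|\beta^t-\beta^\star\|\le C(\rho+\gamma)^t.\tag{3}$$
*In particular, $\mathbb P(\lim_{t\to\infty}\beta^t=\beta^\star)\to1$.*

**Theorem 3** *(Stability under arbitrary noise).* *Suppose Assumption 3 holds and $0<\gamma<1-\rho$. There are constants $K$ and $C$ such that w.h.p. the following holds for all $\sigma>0$ and all $w$ with $\|w\|\le\sigma$. If $t_\sigma$ is the first iteration at which $\|z^t\|\le K\sigma$, then*
$$\|\beta^{t_\sigma}-\beta^\star\|\le2K\sigma,\qquad t_\sigma\le C+\frac{\log_+(1/\sigma)}{\log(1/(\rho+\gamma))}.$$

**Remark 4.** The signal has about $(\varepsilon/\delta)n$ non-zero entries, and $b>\varepsilon/\delta$. By (2), AMP converges while keeping of order $n$ false positives at every late iteration.

### 3.3 Error Dynamics: The Reference Direction

Define recursively $U_0=-B$ and $U_{t+1}=\mathrm{ST}(B+Z_t,\alpha\tau_t)-B$. Here $(Z_t)$ is a centered Gaussian sequence independent of $B$, with
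$$\mathbb EZ_sZ_t=\delta^{-1}\mathbb EU_sU_t,\qquad\tau_t^2=\mathbb EZ_t^2 .$$
The *reference iteration* is (1) with $w=0$ and $\theta_t=\alpha\tau_t$. We mark its iterates with hats and set $\hat g^t=\hat u^t+X^\top\hat z^t$.

**Theorem 5** *(Bayati and Montanari, 2011, Lemma 1 and Sec. 3.3).* *Fix $\alpha>0$ and $T$. In probability, the empirical law of $(\beta_j^\star,\hat g_j^0,\dots,\hat g_j^T)_{j\le p}$ converges in Wasserstein-2 distance to the law of $(B,Z_0,\dots,Z_T)$. For $s,t\le T$, both $\langle\hat u^s,\hat u^t\rangle$ and $\langle\hat z^s,\hat z^t\rangle$ converge to $\mathbb EZ_sZ_t$.*

When the error is small, soft thresholding acts on it through a homogeneous map.

**Definition 6** *(Limiting denoiser).* Let $\eta(h,\theta)_j=h_j-\theta\operatorname{sign}(\beta_j^\star)$ if $\beta_j^\star\ne0$, and $\eta(h,\theta)_j=\mathrm{ST}(h_j,\theta)$ otherwise. For scalar random variables, $B$ takes the place of $\beta_j^\star$.

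Each coordinate of $\eta$ is 1-Lipschitz in both arguments, and $\eta(xh,x\theta)=x\eta(h,\theta)$ for $x>0$. Moreover,
$$\big|\mathrm{ST}(\beta_j^\star+h_j,\theta)-\beta_j^\star-\eta(h,\theta)_j\big|\le2\theta\,\mathbf 1\{0<|\beta_j^\star|\le|h_j|+\theta\}.\tag{4}$$
For a reference time $T$, set
$$\bar u=\frac{\hat u^T}{\|\hat u^T\|},\qquad\bar z=\frac{\hat z^T}{\|\hat z^T\|},\qquad\bar g=\frac{\hat g^T}{\tau_T},\qquad S=\{j:\beta_j^\star\ne0\text{ or }|\bar g_j|>\alpha\}.$$

**Lemma 7** *(Reference direction).* *Suppose Assumption 3 holds and $\gamma>0$. For every sufficiently large $T$, the following event $\mathcal E(\gamma)$ holds w.h.p.*

- *(E1) $\|X\|\le L:=2+\delta^{-1/2}$.*
- *(E2) The vectors $X^\top\bar z-(\bar g-\bar u)$, $\ \eta(\bar g,\alpha)-\rho\bar u$ and $X\bar u+(1-b/\rho)\bar z$ have norm at most $\gamma$.*
- *(E3) $\big||S|/n-b\big|\le\gamma$, and $\#\{j:||\bar g_j|-\alpha|\le x\}\le(2x/\delta+\gamma)n$ for all $x\ge0$.*
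- *(E4) $\tau_T\le\gamma^2$ and $\#\{j:0<|\beta_j^\star|\le\sqrt{\tau_T}\}\le\gamma^2n$.*

**Proof.** (E1) is the standard bound on Gaussian matrices (Davidson and Szarek, 2001). For the rest we use Theorem 5 and Lemma 13 in Appendix A.

The first vector in (E2) tends to zero by the definition of $\hat g^T$. The squared norm of the second tends to $\delta^{-1}\mathbb E(\eta(Z_T/\tau_T,\alpha)-\rho U_T/\tau_T)^2$, which vanishes as $T\to\infty$ by Lemma 13(c,d). For the third, write $X\hat u^T=-\hat z^T+\hat b_T\hat z^{T-1}$. As $n\to\infty$ and then $T\to\infty$, we have $\hat b_T\to b$, $\tau_T/\tau_{T-1}\to\rho$ and $\|\hat z^{T-1}/\tau_{T-1}-\bar z\|\to0$.

(E3) holds because the limiting law of $\bar g$ is standard normal and independent of $\operatorname{sign}B$. (E4) follows from Lemma 13(b,c). ∎

### 3.4 Error Dynamics: Linearization

Let $D$ be the coordinate projector onto $S$. Let $\Pi_u$ and $\Pi_z$ be the projectors onto $\bar u^\perp$ and $\bar z^\perp$. Denote by $\mathcal D_\kappa$ the set of diagonal matrices with entries in $[0,1]$ that differ from $D$ in at most $\kappa n$ positions. Transverse perturbations will follow the recursion
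$$a^{t+1}=\Pi_uD_t(a^t+X^\top c^t),\qquad c^{t+1}=bc^t-\Pi_zXa^{t+1}.\tag{5}$$

**Theorem 8** *(Linear stability without support identification).* *Suppose Assumption 3 holds and $\nu\in(\sqrt b,1)$. There is a constant $C_1$ with the following property. For every $m\ge1$ there are $\kappa>0$ and $T_0$ such that, for each $T\ge T_0$, w.h.p.*
$$\|a^m\|+\|c^m\|\le C_1\nu^m(\|a^0\|+\|c^0\|)$$
*for all $a^0\perp\bar u$, all $c^0\perp\bar z$ and all $D_0,\dots,D_{m-1}\in\mathcal D_\kappa$.*

The proof is in Appendix B. The initial condition and the matrices $D_t$ may depend on $X$ in any way, so a single event covers infinitely many blocks of $m$ iterations.

### 3.5 Error Dynamics: An Invariant Cone

We write the iterates of (1) as
$$u^t=s_t(\bar u+a^t),\qquad z^t=r_ts_t(\bar z+c^t),\qquad a^t\perp\bar u,\quad c^t\perp\bar z .$$
A perturbation of size $d$ can move the Onsager coefficient by much more than $d$. The next lemma shows that this change is absorbed by the scalar $r_t$, and affects $(a^t,c^t)$ only at higher order. Set
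$$\lambda(r)=1-r+r\rho,\qquad\psi(r)=1-b/\rho+br/\lambda(r).$$
Then $\psi(1)=1$ and $\psi'(r)=b/\lambda(r)^2$, so $\psi'(1)=b/\omega<1$. Fix $r_\circ\in(0,1/2]$ and $\mu<1$ such that $\lambda(r)\ge\rho/2$ and $\psi'(r)\le\mu$ whenever $|r-1|\le r_\circ$. In this section, $O(\cdot)$ refers to norms, with constants depending only on $(\delta,\varepsilon,\alpha)$.

**Lemma 9** *(One iteration).* *Let $d>0$ be small enough and suppose $\mathcal E(d^2)$ holds. Assume*
$$0<s_t\le2\tau_T,\qquad\|a^t\|+\|c^t\|\le d,\qquad|r_t-1|\le r_\circ,\qquad\|w\|\le d^2s_t .$$
*Write $r=r_t$ and $\lambda=\lambda(r)$. Then, for some $D_t\in\mathcal D_{O(\sqrt d)}$,*
$$s_{t+1}/s_t=\lambda+O(d),\qquad b_{t+1}=b+O(\sqrt d),\qquad r_{t+1}=\psi(r)+O(\sqrt d),\tag{6}$$
$$\begin{aligned}a^{t+1}&=\lambda^{-1}\Pi_uD_t(a^t+rX^\top c^t)+O(d^2),\\ r_{t+1}c^{t+1}&=(br/\lambda)c^t-\Pi_zXa^{t+1}+O(d^{3/2}).\end{aligned}\tag{7}$$

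**Proof.** *Rescaling the residual preserves the direction.* Put
$$\bar g_r=(\lambda/\rho)\,\eta(\bar g,\alpha)+r\big(\bar g-\eta(\bar g,\alpha)\big).$$
Checking each coordinate gives the exact identity
$$\eta(\bar g_r,r\alpha)=(\lambda/\rho)\,\eta(\bar g,\alpha).\tag{8}$$
If $\beta_j^\star=0$, the margin $|\bar g_{r,j}|-r\alpha$ equals $|\bar g_j|-\alpha$ multiplied by either $\lambda/\rho$ or $r$. Both factors are at least $1/2$. By (E2), $\bar u+rX^\top\bar z=\bar g_r+O(d^2)$. With $h=a^t+rX^\top c^t=O(d)$, we get
$$(u^t+X^\top z^t)/s_t=\bar g_r+h+O(d^2),\qquad\theta_t/s_t=r\alpha\sqrt{1+\|c^t\|^2}=r\alpha+O(d^2).\tag{9}$$

*Non-null coordinates.* The vector with entries $|(u^t+X^\top z^t)_j|+\theta_t$ has norm $O(\tau_T)$. By Markov's inequality, only $O(\tau_T)n$ of its entries exceed $\sqrt{\tau_T}$. Together with (E4), this shows that the indicator in (4) is non-zero on $O(d^4)n$ coordinates. Thus
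$$u^{t+1}=\eta(u^t+X^\top z^t,\theta_t)+O(d^2s_t),\tag{10}$$
and all but $O(d^4)n$ non-null coordinates belong to the support of $\beta^{t+1}$.

*Null coordinates.* For any vector $\pi=O(d)$, (E3) and Markov's inequality give
$$\#\{j:|\pi_j|\ge\tfrac12||\bar g_j|-\alpha|\}\le\big(2\sqrt d/\delta+d^2+4\|\pi\|^2/d\big)n=O(\sqrt d)n.\tag{11}$$
Applied to the perturbations in (9), this shows that the support of $\beta^{t+1}$ differs from $S$ in $O(\sqrt d)n$ positions. Hence $b_{t+1}=b+O(\sqrt d)$.

*New error.* Write $\eta(\bar g_r+h,r\alpha)-\eta(\bar g_r,r\alpha)=D_th$. Here $D_t$ is the diagonal matrix of difference quotients, with $(D_t)_{jj}=D_{jj}$ when $h_j=0$. By (11), $D_t\in\mathcal D_{O(\sqrt d)}$. Equations (8)–(10) and (E2) give
$$u^{t+1}/s_t=\lambda\bar u+D_th+O(d^2).$$
Projecting onto $\bar u$ and $\bar u^\perp$ proves the claims on $s_{t+1}$ and $a^{t+1}$.

*New residual.* From $z^{t+1}=w-Xu^{t+1}+b_{t+1}z^t$ and (E2),
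$$\frac{z^{t+1}}{s_{t+1}}=\Big(1-\frac b\rho\Big)\bar z-Xa^{t+1}+b_{t+1}\,r\,\frac{s_t}{s_{t+1}}(\bar z+c^t)+O(d^2).$$
Projecting onto $\bar z$ and $\bar z^\perp$ proves the remaining claims. ∎

**Proof of Theorems 2 and 3.** *Reduction to the linear recursion.* By (6), $|r_{t+1}-1|\le\mu|r_t-1|+O(\sqrt d)$. So there is a constant $C_2$ such that, for small $d$, Lemma 9 preserves the bound $|r_t-1|\le C_2\sqrt d$. Under this bound its conclusions become $s_{t+1}/s_t=\rho+O(\sqrt d)\in(0,\rho+\gamma]$ and
$$\begin{aligned}a^{t+1}&=\rho^{-1}\Pi_uD_t(a^t+X^\top c^t)+O(d^{3/2}),\\ c^{t+1}&=(b/\rho)c^t-\Pi_zXa^{t+1}+O(d^{3/2}).\end{aligned}\tag{12}$$
Up to the error terms, this is one step of (5) divided by $\rho$. By (E1), that linear map has norm at most a constant $L_1\ge1$ for the norm $\|a\|+\|c\|$. Write $d_t=\|a^t\|+\|c^t\|$.

*Choice of constants.* We choose the constants in the following order.

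1. Since $b<\omega$, fix $\nu\in(\sqrt b,\rho)$ and $m$ with $C_1(\nu/\rho)^m\le1/4$. Take $\kappa$ and $T_0$ from Theorem 8.
2. Take $d$ small enough that the matrices of Lemma 9 lie in $\mathcal D_\kappa$ and that the inequalities below hold. Put $d_\circ=d/(2L_1^m)$.
3. Take $T\ge T_0$ such that $\mathcal E(d^2)$ holds w.h.p.
4. By Lemma 14, take $\sigma_0>0$ such that w.h.p., for all $\|w\|\le\sigma_0$, we have $0<s_T\le2\tau_T$, $d_T\le d_\circ$, $|r_T-1|\le C_2\sqrt d$, and $\|u^t\|\le2\min(\tau_t,\|z^t\|)$ for $t\le T$.

We work on the intersection of these events with $\{\|X\beta^\star\|\le2\tau_0\}$. The rest of the proof is deterministic.

*Invariance.* Let $\|w\|\le\sigma_0$, and consider the iterations from time $T$ on, for as long as $\|w\|\le d^2s_t$. Suppose $d_t\le d_\circ$ at the start of a block of $m$ iterations. By induction on $i\le m$, Lemma 9 applies at each step of the block, and (12) gives
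$$d_{t+i}\le L_1^id_\circ+mL_1^m\,O(d^{3/2})\le d .$$
At the end of the block, Theorem 8 gives the better bound
$$d_{t+m}\le d_\circ/4+mL_1^m\,O(d^{3/2})\le d_\circ .$$
The argument therefore repeats on the next block. Throughout,
$$\|u^t\|=s_t(1+O(d^2)),\qquad\|z^t\|=s_t(1+O(\sqrt d)),\qquad u^t/\|u^t\|=\bar u+O(d).\tag{13}$$

*Noiseless case.* If $w=0$, invariance holds for all $t\ge T$. For $d$ small in terms of $\gamma$, (6) and (13) give (2), and (3) follows.

*Noisy case.* Let $K=\max(2/d^2,\,1+2\tau_0/\sigma_0)$. If $\sigma>\sigma_0$, then $\|z^0\|\le2\tau_0+\sigma\le K\sigma$. So $t_\sigma=0$, and $\|u^0\|\le2\tau_0\le K\sigma$.

If $\sigma\le\sigma_0$, then inductively, for $T\le t<t_\sigma$,
$$K\sigma<\|z^t\|\le2s_t\le4\tau_T(\rho+\gamma)^{t-T}.$$
This gives $\|w\|\le d^2s_t$, so invariance persists up to and including $t_\sigma$. It also gives the bound on $t_\sigma$. Finally $\|u^{t_\sigma}\|\le2\|z^{t_\sigma}\|\le2K\sigma$, by (13) if $t_\sigma>T$ and by item 4 otherwise. ∎

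### 3.6 Choice of the Threshold

**Proposition 10** *(Sharpness of Assumption 3).* *Let $w=0$. If $\omega>1$, there are no constants $C$ and $x<1$ such that w.h.p. $\|u^t\|\le Cx^t$ for all $t$. If $\omega<1$ and $b>\omega$, then for small $\gamma$ there is no $T$ for which the last inequality of (2) holds w.h.p.*

**Proof.** By Theorem 5 and Lemma 14, the first property would imply $\tau_t\to0$. Lemma 13(c) would then give $\tau_{t+1}/\tau_t\to\rho>1$, a contradiction.

Let $\chi_t$ be the correlation of $Z_t$ and $Z_{t+1}$. If the last inequality of (2) could be obtained for every $\gamma$, then $\chi_t\to1$. Put $Q_t=\mathbb P(|B+Z_{t+1}|>\alpha\tau_{t+1}\mid B,Z_t)$. Since $U_{t+1}$ is a function of $(B,Z_t)$,
$$\delta\tau_{t+2}^2(1-\chi_{t+1}^2)\ge\mathbb E\operatorname{Var}(U_{t+2}\mid B,Z_t)\ge\tau_{t+1}^2(1-\chi_t^2)\,\mathbb EQ_t^2 .$$
The second inequality uses Gaussian integration by parts and the Cauchy–Schwarz inequality. As $\tau_t\to0$ and $\chi_t\to1$, we have $\mathbb EQ_t^2\to\delta b$. Thus $1-\chi_{t+1}^2\ge(b/\omega-o(1))(1-\chi_t^2)$. These numbers are positive by Lemma 13(a), so they cannot tend to zero. ∎

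**Corollary 11** *(Unknown sparsity).* *Let $w=0$, $0<\varepsilon_1<\varepsilon_2$ and $\delta>\delta_{\rm DT}(\varepsilon_2)$. There are a finite set $\mathcal A$ and a number $\alpha_0$, depending only on $(\delta,\varepsilon_1,\varepsilon_2)$, with the following property. Run (1) for each $\alpha\in\mathcal A$, and at each time select the iterate minimizing*
$$\Psi(\beta)=\|y-X\beta\|+\alpha_0\|\beta\|_1/n .$$
*If $\varepsilon\in[\varepsilon_1,\varepsilon_2]$, then w.h.p. the selected iterates converge linearly to $\beta^\star$, with constants independent of $n$.*

**Proof.** The quantity $\omega$ increases with $\varepsilon$, and admissibility of a given $\alpha$ is an open condition on $\varepsilon$. By Lemma 1 and compactness, some finite set $\mathcal A$ contains an admissible value for each $\varepsilon\in[\varepsilon_1,\varepsilon_2]$. Take $\alpha_0=\alpha_\star(\varepsilon_2)$. The value $\omega_0$ of $\omega$ at $(\varepsilon,\alpha_0)$ is then less than one.

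Let $\partial$ be the subdifferential of $\|\cdot\|_1$ at $\beta^\star$, and $\phi(u)=\alpha_0\max_{v\in\partial}\langle v,u\rangle$. By convexity, $\Psi(\beta^\star+u)-\Psi(\beta^\star)\ge\|Xu\|+\phi(u)$. Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be independent standard Gaussian vectors. Gordon's min–max inequality (Gordon, 1988; Thrampoulidis et al., 2015) states that
$$\mathbb P\Big(\min_{\|u\|=1}\{\|Xu\|+\phi(u)\}<x\Big)\le2\,\mathbb P\Big(\|g\|+\min_{\|u\|=1}\{\langle h,u\rangle+\phi(u)\}\le x\Big).$$
The variable on the right is at least $\|g\|-\operatorname{dist}(-h,\alpha_0\partial)$, which tends to $1-\sqrt{\omega_0}>0$. Since $\Psi$ is also Lipschitz, w.h.p. $\Psi(\beta)-\Psi(\beta^\star)$ lies between two positive constant multiples of $\|\beta-\beta^\star\|$ for all $\beta$. The selected error is therefore at most a constant times that of an admissible run. ∎

**Remark 12** *(What is not covered).* Proposition 10 does not exclude convergence when $\omega<1$ and $b\ge\omega$, and we do not prove it there. This range contains $\alpha_\star(\varepsilon)$ itself. It also contains the tuning of Donoho et al. (2009) that depends on $\delta$ alone.

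## 4 Conclusion

We proved that, with an explicit choice of threshold, AMP recovers sparse signals exactly at fixed dimension throughout the Donoho–Tanner recovery region. Stopped early, it is also stable under arbitrary noise. The proof linearizes the algorithm along the direction in which it approaches the signal, and shows that the linearization is stable under all small changes of support. Convergence for smaller thresholds, where this direction does not settle, remains open, as does the extension to non-Gaussian designs.

## Appendix A. Additional Lemmas

### A.1 State Evolution

Recall that $\chi_t$ is the correlation of $Z_t$ and $Z_{t+1}$.

**Lemma 13.** *Let $\alpha>0$.*

- *(a) The covariance matrix of $(Z_0,\dots,Z_t)$ is non-singular for every $t$.*
- *(b) For $x>0$, $\limsup_n\#\{j:0<|\beta_j^\star|\le x\}/p\le\mathbb P(0<|B|\le x)$. Theorem 5 remains true with $\operatorname{sign}\beta_j^\star$ and $\operatorname{sign}B$ added to the two vectors.*
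- *(c) We have $\tau_{t+1}^2\le\omega\tau_t^2$. If $\tau_t\to0$, then $U_{t+1}/\tau_t-\eta(Z_t/\tau_t,\alpha)\to0$ in $L^2$, $\tau_{t+1}/\tau_t\to\rho$, and $\mathbb P(|B+Z_t|>\alpha\tau_t)\to\delta b$.*
- *(d) If $b<\omega<1$, then $\chi_t\to1$.*

**Proof.** (a) The covariance is $\delta^{-1}$ times the Gram matrix of $U_0,\dots,U_t$, and $\mathbb EU_0^2>0$. Suppose it is non-singular at time $t$. Given $(B,Z_0,\dots,Z_{t-1})$, the variables $U_0,\dots,U_t$ are constant and $U_{t+1}$ is not. So $U_{t+1}$ lies outside their span.

(b) The bound follows from $\|\beta^\star\|_0/p\to\mathbb P(B\neq0)$ and $\liminf_n\#\{j:|\beta_j^\star|>x\}/p\ge\mathbb P(|B|>x)$. Its right-hand side vanishes as $x\to0$, so the sign can be approximated by bounded continuous functions.

(c) By Stein's formula, for every $x\in\mathbb R$,
$$\mathbb E(\mathrm{ST}(x+Z,\alpha)-x)^2=1-2\mathbb P(|x+Z|\le\alpha)+\mathbb E\min(|x+Z|,\alpha)^2\le1+\alpha^2 .$$
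This gives the first claim. The others follow from (4), dominated convergence and $\mathbb E\eta(Z,\alpha)^2=\delta\omega$.

(d) Let $Z,Z'$ be standard normal with correlation $\chi$. Let $f$ be Lipschitz, with orthonormal Hermite coefficients $f_k$. Then
$$\mathbb Ef(Z)^2-\mathbb Ef(Z)f(Z')=\sum_kf_k^2(1-\chi^k)\le(1-\chi)\sum_kkf_k^2=(1-\chi)\mathbb Ef'(Z)^2 .$$
Apply this to $\eta(\cdot,\alpha)$, conditionally on $B$. With (c) and $\mathbb E\eta'(Z,\alpha)^2=\delta b$, we get $1-\chi_{t+1}\le(b/\omega)(1-\chi_t)+o(1)$. ∎

### A.2 Finitely Many Iterations

**Lemma 14.** *Fix $\alpha>0$, $T$ and $\gamma>0$. There is $\sigma_0>0$ such that w.h.p., for all $\|w\|\le\sigma_0$ and $t\le T$,*
$$\Delta_t:=\|u^t-\hat u^t\|+\|z^t-\hat z^t\|\le\gamma .$$

**Proof.** Here constants may depend on $T$, and $o(1)$ terms tend to zero in probability, uniformly in $w$. We have $\Delta_0\le\sigma_0$. Suppose $\Delta_t\le1$. The arguments and thresholds of $\mathrm{ST}$ in the two iterations differ by at most $C\Delta_t+o(1)$. The same is then true of $\beta^{t+1}$ and $\hat\beta^{t+1}$.

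The variable $B+Z_t$ has a bounded density. Hence, uniformly in $x$, at most $(Cx+o(1))n$ coordinates of the reference argument lie within $x$ of $\pm\alpha\tau_t$. Counting as in (11) gives $|b_{t+1}-\hat b_{t+1}|\le C\sqrt{\Delta_t}+o(1)$. Therefore $\Delta_{t+1}\le\sigma_0+C\sqrt{\Delta_t}+o(1)$, and we conclude by induction. ∎

### A.3 The Linear Recursion with an Independent Matrix

Let $G$ have the law of $X$. Let $D$ be the projector onto a deterministic set $S$ with $|S|/n\to b\in(0,1)$. On $\mathbb R^p\times\mathbb R^n$, define
$$M=\begin{pmatrix}I-G^\top G&G^\top\\-G&I\end{pmatrix},\qquad\Lambda=\begin{pmatrix}D&0\\0&bI\end{pmatrix},\qquad R_i=(M\Lambda)^iM .$$
Let $\mathcal W\subset\mathbb R^p$ and $\mathcal V\subset\mathbb R^n$ be deterministic subspaces whose dimensions are bounded in $n$. Put $\mathcal C=\{x+e:x\in\mathcal W,\ \|e\|_0\le\kappa n\}$.

**Lemma 15.**

- *(a) For $\nu\in(\sqrt b,1)$ there is $C$ such that w.h.p. $\|(M\Lambda)^i\|+\|R_i\|\le C\nu^i$ for all $i\ge0$.*
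- *(b) For all $m$ and $\gamma>0$ there is $\kappa_0>0$, independent of the subspaces and their dimensions, with the following property. For $\kappa\le\kappa_0$, w.h.p., for all $i\le m$ and all $F=(f_1,f_2)$, $F'=(f'_1,f'_2)$ in $\mathcal C\times\mathcal V$,*
$$\big|\langle F',R_iF\rangle-\mathbf 1_{i=0}\langle f'_2,f_2\rangle\big|\le\gamma\|F\|\|F'\| .$$

**Proof.** (a) Let $(k^t,c^t)=(M\Lambda)^t(k^0,c^0)$ and $x^{t+1}=Dk^t$. Then $c^{t+1}=bc^t-Gx^{t+1}$ and $k^{t+1}=x^{t+1}+G^\top c^{t+1}$. Let $G_S$ be the submatrix of columns in $S$. For $t\ge2$, on $\mathbb R^S$,
$$x^{t+1}=\big((1+b)I-G_S^\top G_S\big)x^t-bx^{t-1}.$$
The extreme eigenvalues of $G_S^\top G_S$ converge to $(1\pm\sqrt b)^2$ (Davidson and Szarek, 2001). For an eigenvalue between these limits, the $2\times2$ companion matrix of the recursion has spectral radius $\sqrt b$. By compactness, its powers are bounded by $C\nu^t$, uniformly on a slightly larger interval. This bounds $x^t$, then $c^t$ because $b<\nu$, and then $k^t$. The bound on $R_i$ follows since $\|M\|$ is bounded w.h.p.

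(b) *Expectation.* Let $\Omega=\{\|G\|\le L\}$. By orthogonal invariance on $\mathbb R^S$, $\mathbb R^{S^c}$ and $\mathbb R^n$, the matrix $\mathbb E[R_i\mathbf 1_\Omega]$ is block diagonal, and is a multiple of the identity on each of these spaces. It suffices to compute the three normalized traces. On $\Omega$, for $\zeta$ in a small fixed disc,
$$\sum_{i\ge0}\zeta^iR_i=(M^{-1}-\zeta\Lambda)^{-1},\qquad M^{-1}=\begin{pmatrix}I&-G^\top\\G&I-GG^\top\end{pmatrix}.$$
The diagonal blocks of this sum are $E-EG^\top\Gamma GE$ and $\Gamma$, where
$$E=(I-\zeta D)^{-1},\qquad\Gamma=\Big((1-b\zeta)I+\tfrac{\zeta}{1-\zeta}G_SG_S^\top\Big)^{-1}.$$
Take $\zeta>0$ small. By the Marchenko–Pastur theorem, $n^{-1}\operatorname{tr}\Gamma$ converges to the unique positive solution $x$ of
$$(1-b\zeta)x+\frac{b\zeta x}{1-\zeta+\zeta x}=1 ,$$
which is $x=1$. Taking traces in $\Gamma^{-1}\Gamma=I$ then gives $|S|^{-1}\operatorname{tr}(G_S^\top\Gamma G_S)\to1-\zeta$. Since $G_{S^c}$ is independent of $\Gamma$, also $|S^c|^{-1}\operatorname{tr}(G_{S^c}^\top\Gamma G_{S^c})\to1$.

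The three normalized traces thus tend to $0$, $0$ and $1$. Their expectations on $\Omega$ are uniformly bounded analytic functions on the disc, so their Taylor coefficients converge by Vitali's theorem. Hence $\|\mathbb E[R_i\mathbf 1_\Omega]-\mathbf 1_{i=0}\operatorname{diag}(0,I)\|\to0$.

*Uniformity.* Fix unit vectors $F,F'$. On the convex set $\Omega$, the function $G\mapsto\langle F',R_iF\rangle$ is bounded and Lipschitz for the Frobenius norm, with constants depending only on $m$ and $L$. Extend it to all matrices with the same bounds. By Gaussian concentration, for large $n$, the probability that $\Omega$ holds and the claimed inequality fails with $\gamma/2$ is at most $2e^{-c_m\gamma^2n}$.

The set $\mathcal C\times\mathcal V$ is a union of $\binom p{\lfloor\kappa n\rfloor}$ subspaces of dimension at most $\kappa n+O(1)$. Take a $1/4$-net of the unit sphere of each. The norm of a bilinear form on two subspaces is at most twice its maximum over their nets. There are $\exp(O(\kappa\log(1/\kappa))n+O(1))$ pairs of net points, so a union bound concludes for small $\kappa$. ∎

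## Appendix B. Proof of Theorem 8

*Overview of the proof.* We split $X$ into a part revealed by the reference iteration and an independent Gaussian part. The second part drives the recursion of Lemma 15, with inputs in $\mathcal C\times\mathcal V$. By Lemma 15(b), these inputs have almost no effect on later inputs. The revealed part has a triangular structure and contracts at rate $\sqrt b$, whatever the value of $T$.

Fix $m$ and $\nu_1\in(\sqrt b,\nu)$, and normalize $\|a^0\|+\|c^0\|\le1$. Call a quantity *negligible* if, for every $\gamma>0$, all small enough $\kappa$ and all large enough $T$, its norm is w.h.p. at most $\gamma$, uniformly over $t\le m$, the initial condition and the matrices $D_t$. The symbols $\approx$ and $\lesssim$ denote equality and inequality up to negligible additive terms. Constants $C$ depend only on $(\delta,b,\nu,\nu_1)$. All vectors below are w.h.p. bounded by a constant depending on $m$ but not on $T$ or $\kappa$, so negligible operators map them to negligible vectors.

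*Conditioning.* Let $\mathcal U=\operatorname{span}(\hat u^0,\dots,\hat u^T)$ and $\mathcal V=\operatorname{span}(\hat z^0,\dots,\hat z^T)$. The reference iteration reveals $X\hat u^0,X^\top\hat z^0,\dots,X\hat u^T,X^\top\hat z^T$ in turn, and each query is a function of the previous answers. By Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011, Sec. 3), on an enlarged probability space there is a copy $G$ of $X$, independent of these answers, such that $P_{\mathcal V}^\perp XP_{\mathcal U}^\perp=P_{\mathcal V}^\perp GP_{\mathcal U}^\perp$. Since $X\hat u^t=-\hat z^t+\hat b_t\hat z^{t-1}\in\mathcal V$, with $\hat z^{-1}=0$, we have
$$P_{\mathcal V}^\perp X=P_{\mathcal V}^\perp GP_{\mathcal U}^\perp.\tag{14}$$

By Lemma 13(a), the vectors $\hat z^t$ are w.h.p. linearly independent. Define linear maps on $\mathcal V$ by $J\hat z^t=\hat u^t$ and $H\hat z^t=\hat g^t$. Then $X^\top=H-J$ on $\mathcal V$. Let $J_0,H_0$ be their restrictions to $\mathcal V_0=\mathcal V\cap\bar z^\perp$. By Theorem 5, $J$ is asymptotically an isometry onto $\mathcal U$, and $J\bar z\approx\bar u$. Therefore
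$$\|J_0\|\lesssim1,\qquad J_0^*\bar u\approx0,\qquad J_0J_0^*\approx P_{\mathcal U}\Pi_u.\tag{15}$$
We also claim that, with $P_I$ the projector onto a set $I$ of coordinates,
$$\|H_0\|\lesssim\delta^{-1/2},\qquad H_0^*DH_0\approx bI,\qquad H_0^*\bar u\approx0,\qquad\max_{|I|\le\kappa n}\|P_IH_0\|\approx0.\tag{16}$$

To see this, let $v=\sum_tx_t\hat z^t$ be a unit vector of $\mathcal V_0$. By Lemma 13(a), its coefficients lie w.h.p. in a compact set depending on $T$. The variable $\sum_tx_tZ_t$ has variance $1+o(1)$ and covariance $o(1)$ with $Z_T$. Thus, uniformly in $v$, the entries of $H_0v$ are asymptotically standard normal and independent of $(\bar g_j,\operatorname{sign}\beta_j^\star)$, in the sense of Theorem 5 and Lemma 13(b). This gives the first two claims. It gives the third because $\bar u\approx\eta(\bar g,\alpha)/\rho$. It also gives
$$\|P_IH_0v\|^2\le\sqrt\kappa+\delta^{-1}\mathbb E(Z^2-\kappa^{-1/2})_+ +o(1),$$
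which proves the fourth. In particular, $\|DH_0\|\lesssim\sqrt b$.

*Decomposition.* For a solution of (5), define
$$v^t=P_{\mathcal V}c^t\in\mathcal V_0,\qquad\tilde c^t=P_{\mathcal V}^\perp c^t,\qquad k^t=P_{\mathcal U}^\perp a^t+G^\top\tilde c^t,\qquad q^t=P_{\mathcal U}a^t-J_0v^t\in\mathcal U .$$
By (14),
$$h^t:=a^t+X^\top c^t=P_{\mathcal U}^\perp k^t+H_0v^t+q^t.\tag{17}$$
Let $e^t=(D_t-D)h^t$, which has at most $\kappa n$ non-zero entries. Then (5) reads
$$\begin{aligned}
a^{t+1}&=\Pi_u(Dh^t+e^t),\\
v^{t+1}&=bv^t-H_0^*a^{t+1}+J_0^*a^{t+1},\\
\tilde c^{t+1}&=b\tilde c^t-P_{\mathcal V}^\perp GP_{\mathcal U}^\perp a^{t+1}.
\end{aligned}\tag{18}$$

*The independent part.* Put $Y^t=(k^t,\tilde c^t)$. By (18), $Y^{t+1}=M(\Lambda Y^t+F^{t+1})$, where $F^{t+1}=(f_1^{t+1},f_2^{t+1})$ is given by $f_2^{t+1}=P_{\mathcal V}GP_{\mathcal U}^\perp a^{t+1}$ and
$$f_1^{t+1}=P_{\mathcal U}^\perp a^{t+1}-Dk^t=P_{\mathcal U}^\perp(DH_0v^t+Dq^t+e^t)-P_{\mathcal U}DP_{\mathcal U}^\perp k^t-DP_{\mathcal U}k^t.\tag{19}$$
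Take $\mathcal W=\mathcal U+D\mathcal U+DH\mathcal V$, which has dimension at most $3(T+1)$. Then $F^t\in\mathcal C\times\mathcal V$. The objects $D$, $\mathcal W$ and $\mathcal V$ are determined by the revealed answers, so Lemma 15 applies conditionally on them. Unrolling the recursion gives
$$Y^t=(M\Lambda)^tY^0+\sum_{i=1}^tR_{t-i}F^i.\tag{20}$$
Let $N_t=\sup\{\langle f,k^t\rangle:f\in\mathcal C,\ \|f\|\le1\}$. Test (20) against $(f,0)$ with $f\in\mathcal C$, and against $(0,f)$ with $f\in\mathcal V$. In the second case the left-hand side is zero, because $\tilde c^t\perp\mathcal V$. Lemma 15 gives
$$N_t\lesssim C\nu_1^t,\qquad\|f_2^t\|\lesssim C\nu_1^t.\tag{21}$$
The projector $P_{\mathcal U}^\perp$ maps $\mathcal C$ into itself. Hence $|\langle f,P_{\mathcal U}^\perp k^t\rangle|\le N_t\|f\|$ for all $f\in\mathcal C$.

*The revealed part.* By (16) and (17),
$$\|e^t\|\lesssim N_t+\|q^t\|.\tag{22}$$
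Put $\ell^t=H_0^*D(P_{\mathcal U}^\perp k^t+q^t)$. Since $DH_0\mathcal V_0\subset\mathcal C$, we have $\|\ell^t\|\lesssim N_t+\sqrt b\,\|q^t\|$. Equations (16)–(18) give $H_0^*a^{t+1}\approx bv^t+\ell^t$. The term $bv^t$ cancels the Onsager term in (18). Using (15) and $a^{t+1}\perp\bar u$, we obtain
$$v^{t+1}\approx J_0^*a^{t+1}-\ell^t,\qquad q^{t+1}\approx J_0\ell^t .$$
By (15), (17) and $D\mathcal U\subset\mathcal C$, we also have $\|J_0^*a^{t+1}\|\lesssim N_t+\sqrt b\,\|v^t\|+\|q^t\|+\|e^t\|$. Therefore
$$\|q^{t+1}\|\lesssim\sqrt b\,\|q^t\|+N_t,\qquad\|v^{t+1}\|\lesssim\sqrt b\,\|v^t\|+3N_t+3\|q^t\| .$$
Since $\sqrt b<\nu_1$ and the initial values are bounded, (21) yields first $\|q^t\|\lesssim C\nu_1^t$ and then $\|v^t\|\lesssim C\nu_1^t$.

*Conclusion.* Equations (19), (21) and (22) now give $\|F^t\|\lesssim C\nu_1^t$. Inserting this into (20) and using Lemma 15(a) gives $\|Y^t\|\lesssim C(t+1)\nu_1^t$. Finally $c^m=v^m+\tilde c^m$ and $a^m=h^m-X^\top c^m$, so (17) implies
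$$\|a^m\|+\|c^m\|\lesssim C\nu^m .$$
Choose $\kappa$ and $T_0$ so that the negligible term is w.h.p. at most $\nu^m$. This proves the theorem with $C_1=C+1$. ∎
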